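# Exact Minimax Coverage of Simultaneous Confidence Bands from Sparse to Dense Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limit of the best coverage probability that a band of prescribed width can guarantee for the mean function of Gaussian functional data. The mean ranges over a Hölder ball of order $q\ge1$. Each of $n$ curves is observed with noise at $N$ random points, and $N$ may be fixed or grow at any rate. The limit is a Gumbel law shifted by a functional of the trajectory process, and one estimator attains it at every confidence level. It follows that simultaneous inference has two sharp phase transitions that no method can move. The minimax law of the error changes type at $N\asymp n^{1/(2q)}(\log n)^{-1-1/q}$, and the width reaches the root-$n$ scale at $N\asymp n^{1/(2q)}\log n$. For Lipschitz means we also evaluate the centring constant, using a least favourable prior built from the ground state of a free-fermion chain.

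## 1 Introduction

A functional data set consists of $n$ random curves, each recorded with error at $N$ points. Inference on the mean faces two sources of uncertainty: the curves differ from each other, and each curve is seen only in part. Their balance depends on $N$, which leads to the familiar distinction between sparse and dense designs.

For estimation, this distinction is well understood at the level of rates. Cai and Yuan (2011) located the minimax transition in $\mathcal L^2$ at $N\asymp n^{1/(2q)}$, where $q$ is the smoothness of the mean. Zhang and Wang (2016) classified the regimes of local linear smoothers. Berger, Hermann and Holzmann (2023) obtained sup-norm rates for synchronous designs. Kassi and Patilea (2025) and Patilea and Saidi (2026) give recent rate-optimal procedures for random designs.

Simultaneous confidence bands (SCBs) were first developed for one regime at a time; see Cao, Yang and Todem (2012) for dense data and Zheng, Yang and Härdle (2014) for sparse data. Cai and Hu (2024) unified the two through a Gaussian approximation for an undersmoothed B-spline estimator. They gave sufficient conditions for a sparse, a semi-dense and a dense phase, and for an oracle property.

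However, those phases describe one estimator, and their boundaries move with its number of knots. They do not show whether simultaneous inference itself has phases, or how narrow a valid band can be. Minimax rates cannot settle this. Neither can the sharp sup-norm constants known for ordinary regression (Korostelev, 1993; Donoho, 1994; Gaïffas, 2007), because the confidence level does not appear in them. Su (2026) studies optimal widths at a given level for high-dimensional means, a problem with no smoothing bias.

This paper determines the optimal coverage probability itself, over all procedures. For the optimal band shape $a(\cdot)$, the minimax law of the maximal error is that of
$$
w_n+s_n\Big\{\Gamma+\log\int_0^1\cosh\Big(\frac{Z(x)}{\sqrt n\,s_n\,a(x)}\Big)a(x)^{-1/q}\,dx\Big\}.
$$
Here $w_n$ and $s_n$ are deterministic, $Z$ is the centred trajectory process, and $\Gamma$ is an independent standard Gumbel variable. This one expression covers sparse, semi-dense and dense data. It shows that there are two transitions, and that the sampling condition of Cai and Hu (2024) for the oracle property is necessary for every estimator. Randomly shifted Gumbel laws are classical for maxima of strongly dependent Gaussian sequences (Mittal and Ylvisaker, 1975). The main work here is to prove that no estimator can improve on this law, although the trajectory covariance is known.

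Section 2 states the main theorem and its consequences. Section 3 evaluates the centring for Lipschitz means, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Main results

### 2.1 Notations

For $q\ge1$, put $k=\lceil q\rceil-1$, $\nu=q-k$ and
$$[f]_q=\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^\nu}.$$
The standard normal tail is $\bar\Phi$. An inequality between functions is meant at all points. The letters $c,C$ denote positive constants that may change. We write $x_n\ll y_n$ if $x_n/y_n\to0$, and $x_n\sim y_n$ if $x_n/y_n\to1$.

### 2.2 Model and minimax coverage

We observe the pairs $(X_{ij},Y_{ij})$, where
$$Y_{ij}=m(X_{ij})+Z_i(X_{ij})+\sigma(X_{ij})e_{ij},\qquad 1\le i\le n,\ 1\le j\le N .$$
The designs, trajectories and errors are mutually independent. We assume the following.

- **(A1)** The mean lies in $\mathcal H=\{m:[m]_q\le L,\ \|m\|_\infty\le B\}$ on $[0,1]$, with $q\ge1$ and $L,B>0$.
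- **(A2)** The $X_{ij}$ are i.i.d. with density $f_X$, and the $e_{ij}$ are i.i.d. $N(0,1)$. The functions $f_X$ and $\sigma$ are positive and Hölder continuous on $[0,1]$.
- **(A3)** The $Z_i$ are i.i.d. copies of a centred Gaussian process $Z$ with Hölder continuous covariance $G\not\equiv0$. Every eigenfunction of $G$ with a positive eigenvalue has finite seminorm $[\cdot]_q$.
- **(A4)** The number $N=N_n\ge1$ is constant or tends to infinity.

Assumption (A3) allows rough trajectories such as Brownian motion. Its second part is used only in the lower bound. Assumption (A4) holds along a subsequence of any sequence $N_n$.

For a function $r$, the *minimax coverage* of half-width $r$ is
$$\mathcal C_n(r)=\sup_{\hat m}\inf_{m\in\mathcal H}\mathbb P_m(|\hat m-m|\le r).$$
The estimators may be randomized and may use $q,L,f_X,\sigma$ and $G$. Up to $o(1)$, $\mathcal C_n(r)$ also bounds the guaranteed coverage of a band with random half-width that is at most $r$ with probability tending to one uniformly over $\mathcal H$.

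Three ingredients enter the limit. The first is the local information
$$\mathcal I_N(x)=f_X(x)\,\mathbb E\big[\big\{\sigma^2(x)+\mathrm{Var}(Z_1(x)\mid X_{1j},Y_{1j},\,2\le j\le N)\big\}^{-1}\big],$$
which also governs the pointwise variance of the marginal kernel estimator of Wang (2003). Put $a_N=\mathcal I_N^{-q/(2q+1)}$, and let $a$ be its uniform limit. Thus $a=a_N$ for fixed $N$, and $a=(\sigma^2/f_X)^{q/(2q+1)}$ if $N\to\infty$.

The second is the function $g$ that minimizes $\|g\|_2$ on $\mathbb R$ subject to $g(0)=1$ and $[g]_q\le1$. We use the following facts from Donoho (1994) and Leonov (1997); see also Gaïffas (2007). The function $g$ is even, is supported in some $[-A,A]$, and has $\int g>0$. With $K=g/\int g$ and $\kappa=\|g\|_2^2/\int g$,
$$\sup_{[f]_q\le1}\Big|f(0)-\int Kf\Big|=1-\kappa. \tag{2.1}$$
Define $h$ and $u$ by
$$u=\|g\|_2\,L\,h^{q+1/2}\sqrt{nN},\qquad \bar\Phi(u)=h. \tag{2.2}$$
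Then $u^2\sim2\log(nN)/(2q+1)$.

The third is a number that depends only on $q$ and $u$. Put
$$\ell_1=u^{6/\nu},\qquad \ell=u^2\ell_1,\qquad I=[\ell_1,\ell-\ell_1],\qquad \tau=\|g\|_2/u.$$
In the *local problem* we observe $dY=f\,dx+\tau\,dW$ on $[0,\ell]$. For an estimator $\hat f$, write $S^\pm=\sup_I\pm(\hat f-f)$, and set
$$R=\sup_{\mathcal N}\inf_{\hat f}\max_{f\in\mathcal N}\{\mathbb P_f(S^+>1)+\mathbb P_f(S^->1)\},\qquad \Lambda_n=\frac R{\ell h}.$$
Here $\mathcal N$ runs over finite sets of functions with $[f]_q\le1$ that have sup-norm diameter at most $u^3$. Lemma S1 shows that $c\le\Lambda_n\le Cu$. Finally, let
$$s_n=\frac{\kappa Lh^q}{u^2},\qquad w_n=Lh^q+s_n\log\Lambda_n,\qquad \lambda_n=\frac1{\sqrt n\,s_n}.$$
None of these three sequences depends on $G$, $\sigma$ or $f_X$, and $w_n\sim Lh^q$.

### 2.3 The limit of the minimax coverage

**Theorem 1.** *Assume (A1)–(A4) and $\lambda_n\to\lambda\in[0,\infty]$. Let $\omega$ be continuous on $[0,1]$.*

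1. *If $\lambda<\infty$, then*
$$\mathcal C_n\big(a_N(w_n+s_n\omega)\big)\to\mathbb E\exp\Big\{-\int_0^1e^{-\omega(x)}\cosh\Big(\frac{\lambda Z(x)}{a(x)}\Big)a(x)^{-1/q}dx\Big\}.$$
2. *If $\lambda=\infty$ and $\min\omega\ne0$, then*
$$\mathcal C_n\big(a_N(w_n+n^{-1/2}\omega)\big)\to\mathbb P(|Z|\le a\omega).$$

*A single sequence of estimators, not depending on $\omega$, attains these limits.*

The first limit has a simple reading. Given the average trajectory, the optimal band fails at the points of a Poisson process. The average trajectory multiplies the rates of upward and downward failures by reciprocal factors, and a least favourable mean makes the two directions equally likely. This produces the hyperbolic cosine.

The sparse variance of the pooled spline estimator in Cai and Hu (2024) involves $G(x,x)+\sigma^2(x)$ for every $N$. In $\mathcal I_N$ that expression appears at $N=1$. As $N$ grows, $G(x,x)$ disappears from the optimal shape, even within the sparse phase.

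To state the transitions in terms of $n$ and $N$, define
$$N^\sharp=\frac{L^{1/q}}{q\|g\|_2^2}\,n^{1/(2q)}\log n,\qquad N^\flat=N^\sharp\Big(\frac{q\kappa}{\log n}\Big)^{2+1/q}.$$
For $\alpha\in(0,1)$, let $W_n(\alpha)=\inf\{w:\mathcal C_n(wa_N)\ge1-\alpha\}$.

**Corollary 1.** *Assume (A1)–(A4).*

1. *(Sparse.) If $N\ll N^\flat$, then*
$$W_n(\alpha)=w_n+s_n\Big\{\log\int a^{-1/q}-\log\log\frac1{1-\alpha}+o(1)\Big\}.$$
2. *(Critical.) If $N/N^\flat\to\varrho\in(0,\infty)$, then $W_n(\alpha)=w_n+s_n\{t_\alpha+o(1)\}$. Here $t_\alpha$ is the $(1-\alpha)$-quantile of*
$$\Gamma+\log\int\cosh(\varrho^{q/(2q+1)}Z/a)\,a^{-1/q},$$
*and $\Gamma$ is standard Gumbel and independent of $Z$.*
3. *(Beyond critical.) If $N\gg N^\flat$, then $W_n(\alpha)=w_n+n^{-1/2}\{z_\alpha+o(1)\}$, where $z_\alpha$ is the $(1-\alpha)$-quantile of $\|Z/a\|_\infty$.*

### 2.4 The oracle property

Let $\bar Z=n^{-1}\sum_iZ_i$, so that $m+\bar Z$ is the average of the fully observed curves.

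**Corollary 2.** *Assume (A1)–(A4).*

1. *If $N/N^\sharp\to\varrho\in(0,\infty]$, then $\sqrt n\,W_n(\alpha)\to z_\alpha+\varrho^{-q/(2q+1)}$.*
2. *An estimator with $\sqrt n\|\hat m-m-\bar Z\|_\infty\to0$ in probability, uniformly over $\mathcal H$, exists if and only if $N\gg n^{1/(2q)}\log n$.*

The two corollaries isolate the range $N^\flat\ll N\ll N^\sharp$. There the width still has the sparse rate, but its dependence on the confidence level is already that of fully observed curves. Rates of convergence cannot detect this range.

## 3 Explicit centring for Lipschitz means

For $q=1$ we have $g(x)=(1-|x|)_+$ and $\kappa=2/3$.

**Theorem 2.** *If $q=1$, then $\Lambda_n\to2/\pi$. Hence Theorem 1 and both corollaries hold with*
$$w_n=Lh\Big(1+\frac{2}{3u^2}\log\frac2\pi\Big),\qquad u=L\sqrt{2nNh^3/3},\qquad\bar\Phi(u)=h.$$

The classical arguments miss this constant on both sides. A prior made of disjoint bumps gives the lower bound $1/2$. The triangular kernel estimator of Korostelev (1993) corresponds to the value $1$, because it can fail at every corner of a zigzag. The least favourable prior is a random zigzag whose rising steps are distributed as free fermions in their ground state. The optimal estimator corrects the kernel estimator by a term that depends on the neighbouring slopes.

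## 4 Concluding remark

We have obtained the minimax coverage of SCBs for every sampling frequency, and with it two transitions that belong to the experiment and not to a method.

The result is a benchmark under specific conditions. The model is Gaussian, all curves have the same number of points, and $q,L,f_X,\sigma,G$ are known. Some knowledge of $q$ and $L$ is unavoidable for honest inference (Low, 1997). For $q>1$, the number $\Lambda_n$ is characterized but not evaluated, and the attaining estimator is defined through a minimax problem. The bounds on $\Lambda_n$ suffice to locate both transitions exactly. Evaluating $\Lambda_n$ for $q>1$ and finding a fast optimal estimator remain open.

## Supplementary Material

### S1 The local problem

Write $p=\bar\Phi(u)=h$, $\theta=\kappa/u^2$, $\epsilon=u^{-11/5}=o(\theta)$ and $\Lambda=\Lambda_n$. A quantity is *negligible* if it is $o(pu^{-c})$ for every $c$. Put
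$$\tilde f(x)=\int K(y-x)\,dY(y),\qquad \xi(x)=\|g\|_2^{-1}\int g(y-x)\,dW(y).$$
The noise in $\tilde f$ is $\kappa\xi/u$. By (2.1), for a signal with $[f]_q\le1+\epsilon$,
$$\pm(\tilde f-f)(x)>1+\theta t\ \Longrightarrow\ \pm\xi(x)>u+(t-o(1))/u. \tag{S.1}$$
Since $g$ is Lipschitz, the stationary process $\xi$ has a finite second spectral moment. Rice's bound (Azaïs and Wschebor, 2009) gives $\mathbb P(\sup\xi>z)\le\bar\Phi(z)+Cbe^{-z^2/2}$ on an interval of length $b$. Hence, for $t=O(\log^2u)$,
$$\mathbb P(\sup\xi>u+t/u)\le(1+o(1))(1+Cbu)\,pe^{-t}. \tag{S.2}$$

**Lemma S1.** $c\le\Lambda\le Cu$.

*Proof.* The upper bound follows by using $\tilde f$. For the lower bound, let $b=1+u^{-3}$. Take the functions $\sum_j\pm b^qg((\cdot-y_j)/b)$, with at least $c\ell$ centres $y_j\in I$ spaced by a large constant. They are bounded and have seminorm at most one. An error of at most one identifies all the signs. Under independent uniform signs, this succeeds with probability at most $\{1-\bar\Phi(ub^{q+1/2})\}^{c\ell}$, and $\bar\Phi(ub^{q+1/2})\sim p$. ∎

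**A hidden offset.** The next device forces an exponential tail on every reasonable estimator. Put $\ell_0=u^{3/2}$ and $I_j=I\cap[j\ell_0,(j+1)\ell_0)$. Fix a smooth $\phi$ with $1_{[-1,2]}\le\phi\le1_{[-2,3]}$, and let $\phi_j=\phi(\cdot/\ell_0-j)$. With independent standard normal $\gamma_j$, define
$$v=\theta u^{1/4}\sum_{j:I_j\neq\emptyset}\gamma_j\phi_j .$$
If $\max_j|\gamma_j|\le2u$, then $\|v\|_\infty\le1$ and $[v]_q\le C\theta u^{-1/4}\le\epsilon$.

Let $u_-=u-2u^{-1}\log^2u$. Let $\mathcal B$ be the event that at least one of the following occurs, with $x,y\in I$.

- (B1) $\max_j|\gamma_j|>2u$, or $\sup_I|\xi|>u+(2u)^{-1}\log^2u$.
- (B2) $|\xi(x)|$ and $|\xi(y)|$ exceed $u_-$, and either $|x-y|>3A$ or $\xi(x)\xi(y)<0$.
- (B3) $|\xi(x)|>u_-$ for some $x\in I_j$, and either $|\gamma_j|>u^{1/5}$ or $\big|\int\phi_j\,dW-\xi(x)\int g/\|g\|_2\big|>u^{9/10}$.

The probability of $\mathcal B$ is negligible. For (B1), use (S.2). For the other two, pass to a grid of mesh $u^{-10}$. By Gaussian concentration, $\xi$ oscillates by at most $u^{-2}$ between grid points, outside an event of negligible probability. The grid has $u^{O(1)}$ points, and at each of them $|\xi|>u_--u^{-2}$ has probability $pe^{O(\log^2u)}$.

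In (B2), distant values of $\xi$ are independent. The correlation of $\xi$ is also bounded away from $-1$, since it is continuous, has compact support, and $\int g\neq0$. So each pair of grid points contributes $O(p^{1+c})$. In (B3), the two further variables are independent of $\xi(x)$, with variances $1$ and $O(\ell_0)$. They contribute a factor $e^{-cu^{3/10}}$.

Now let $dY=(f+v)\,dx+\tau\,dW$. Here $[f]_q\le1$, and $f$ is either fixed or drawn from a prior independently of $(v,W)$. For a decision $d$, that is, a bounded function on $I$, define
$$Q^\pm(d,t)=\mathbb P\Big(\sup_I\pm(d-f-v)>1+\theta t\,\Big|\,Y\Big).$$
Let $Q(d,t)$ be the conditional probability of the union of these two events.

Call $d$ *regular* if $|d-\tilde f|\le\theta\log^2u$. Let $d^*$ be $d$ clipped to this range. By (S.1), the following hold outside $\mathcal B$ at all levels $|t|\le3\log u$.

- If $d^*$ fails upwards or downwards, then $d$ fails in the same direction.
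- A regular decision can fail in direction $\pm$ at $x$ only if $\pm\xi(x)>u_-$. In particular, it cannot fail in both directions.

**Lemma S2.** *There are a deterministic $\eta\to0$ and a variable $\beta(Y)\ge\mathbb P(\mathcal B\mid Y)$ with negligible mean such that, for all regular $d$ and all $|t|,|t'|\le3\log u$,*
$$Q^\pm(d,t')\ge(1-\eta)e^{t-t'}Q^\pm(d,t)-\beta .$$

*Proof.* We treat the upper sign, and first condition on $f$ as well as $Y$. Let $E_j(t)$ be the event that $d-f-v$ exceeds $1+\theta t$ somewhere on $I_j$ and nowhere on $I_{j-1}$. A failure implies some $E_j(t)$. Outside $\mathcal B$, at most one $E_j(t)$ occurs.

Put $D=t'-t$. Since $\phi_j=1$ on $I_{j-1}\cup I_j$, the translation $v\mapsto v-\theta D\phi_j$ maps $E_j(t)$ onto $E_j(t')$. It multiplies the posterior density of $(\gamma_i)$ by
$$\exp\Big\{-\frac{\theta D}\tau\int\phi_j\,dW-\frac{\theta^2D^2\|\phi_j\|_2^2}{2\tau^2}+\frac{D\gamma_j}{u^{1/4}}-\frac{D^2}{2u^{1/2}}\Big\}.$$
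On $E_j(t)\setminus\mathcal B$ there is an $x\in I_j$ with $\xi(x)=u+o(1)$. Hence $\int\phi_j\,dW=u\int g/\|g\|_2+O(u^{9/10})$ and $|\gamma_j|\le u^{1/5}$. Since $\theta/\tau=\|g\|_2/(u\int g)$, the exponent equals $-D+o(1)$ uniformly. Therefore
$$\mathbb P(E_j(t')\mid f,Y)\ge(1-\eta)e^{-D}\,\mathbb P(E_j(t)\setminus\mathcal B\mid f,Y).$$
Sum over $j$ and average over $f$. The claim follows with $\beta=(\ell+u^6)\mathbb P(\mathcal B\mid Y)$. ∎

**Lemma S3.** *Consider the local problem with noise level $\tau(1-u^{-3})$ and $[f]_q\le1-\epsilon$. There is a randomized estimator, equivariant under the addition of constants, such that*
$$\mathbb P_f(S^\pm>1+\theta t)\le e^{-t}p_f^\pm\qquad(|t|\le3\log u),$$
*where $p_f^++p_f^-\le(1+o(1))R$ uniformly in $f$.*

*Proof.* Using an independent Brownian motion, split the data into two independent observations, with noise levels $\tau$ and $O(u^{1/2})$. From the second, form a pilot by fitting polynomials of degree $k$ on intervals of length about one. Its error is at most $u^2$ outside an event of negligible probability. Subtract the pilot's average from both observations, and add it back at the end. This makes the procedure equivariant. Round the centred pilot to a countable family.

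The functions with seminorm at most one that lie within $u^3/2$ of the pilot form a compact set. Take a finite $e^{-u^2}$-net of it, and a nearly minimax rule for the net. Functions at distance $e^{-u^2}$ have laws at negligible total variation distance. So on the whole set, the two failure probabilities of this rule at level $1+e^{-u^2}$ sum to at most $(1+o(1))R$.

Generate $v$, add it to the first observation, apply the rule, clip the result, and subtract $v$. Outside an event of negligible probability, $f+v$ lies in the compact set and clipping creates no failure. Apply Lemma S2 with $t'=e^{-u^2}/\theta$, and take expectations. ∎

**Lemma S4.** *There are a prior for $f$ on an admissible set $\mathcal N$ and a variable $\rho(Y)\in[0,2/u]$ with $\mathbb E\rho\sim R$, such that the following hold for every decision $d$.*

*(a) There is $c_*$ such that, for $|z|\le\log u$ and $|t|\le2\log u$,*
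$$Q(d+\theta z,t)\ge e^{-t}\rho\cosh(z-c_*)-4\beta.$$

*(b) For each $|t_0|\le2\log u$ there is $c_*$ such that, for all real $z,t$ with $|z-c_*|>t-t_0$,*
$$Q(d+\theta z,t)\ge\tfrac12e^{-t_0}\rho-2\beta.$$

*Proof.* By the minimax theorem for finite parameter sets, some prior on some $\mathcal N$ has Bayes risk $(1-o(1))R$. Adding the unknown offset $v$ cannot lower the Bayes risk. Thus $\rho_0=\inf_d\{Q^+(d,0)+Q^-(d,0)\}$ satisfies $\mathbb E\rho_0\ge(1-o(1))R$. Put
$$\rho=(1-\eta)\{(1-\eta)\rho_0-2u\beta\}_+,$$
and scale it down if its mean exceeds $R$. Lemma S2 with $d=\tilde f$, $t=0$ and $t'=-\log u$ gives $(1-\eta)\rho_0\le2(1+\beta)/u$. Hence $\rho\le2/u$.

(a) Let $H(z)=Q^+(d^*,0)e^z+Q^-(d^*,0)e^{-z}$. Note that $Q^\pm(d+\theta z,t)=Q^\pm(d,t\mp z)$. Lemma S2 and the definition of $\rho_0$ give $(1-\eta)H(z)\ge\rho$ for $|z|\le\log u$. Let $c_*$ minimize $H$ on this interval. Then $H'(c_*)(z-c_*)\ge0$ there, so
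$$H(z)=H(c_*)\cosh(z-c_*)+H'(c_*)\sinh(z-c_*)\ge H(c_*)\cosh(z-c_*).$$
The two properties of clipping and Lemma S2 give
$$Q(d+\theta z,t)\ge Q^+(d^*,t-z)+Q^-(d^*,t+z)-2\beta\ge(1-\eta)e^{-t}H(z)-4\beta .$$

(b) We may assume that $r=e^{-t_0}\rho-4\beta>0$. By (a), $Q^+(d+\theta y,t_0)+Q^-(d+\theta y,t_0)\ge r$ for every real $y$. The first term increases from 0 to 1 in $y$. Let $c_*$ be the infimum of the $y$ at which it is at least $r/2$. For $y>c_*$ the first term is at least $r/2$, and for $y<c_*$ the second is. Apply this with $y=z-t+t_0$ or $y=z+t-t_0$. ∎

### S2 Comparison with white noise

Put $N_-=n^{1/(100q)}$ and $N_+=n^{1/(2q)}\log^2n$. *Polynomially small* means $O(n^{-c})$. By *white noise with information $\mathcal J$* we mean $(nN\mathcal J(x))^{-1/2}dW(x)$. Under (A3), $Z$ has Hölder paths of some order $\varsigma>0$, and its Hölder norm has Gaussian tails.

The functions $\mathcal I_N$ are bounded above and below and are Hölder continuous, uniformly in $N$. Indeed, the conditional standard deviation of $Z(x)$ is its $L^2$-distance to a subspace that does not depend on $x$. Predicting $Z(x)$ by averaging the observations within $N^{-1/2}$ of $x$ also shows that
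$$\|\mathcal I_N-f_X/\sigma^2\|_\infty\le CN^{-c}. \tag{S.3}$$

We compare experiments on an approximation space, as in Reiß (2008). Let $\mathcal S$ consist of the piecewise polynomials of degree $k$ on $M\le2n^{3/5}$ equal bins, with the orthonormal local Legendre basis $(b_l)$. Let $\mathbf B_i=(b_l(X_{ij}))_{j,l}$, and let $\Sigma_i$ be the covariance matrix of $(Y_{ij})_j$ given the design. Define
$$\hat V=\frac1{nN}\sum_i\mathbf B_i^\top\Sigma_i^{-1}\mathbf B_i,\qquad V=\Big(\int b_lb_{l'}\mathcal I_N\Big)_{l,l'}.$$
The matrix $V$ is block diagonal, with eigenvalues bounded above and below. Each $N^{-1}\mathbf B_i^\top\Sigma_i^{-1}\mathbf B_i$ is positive semidefinite, has norm $O(M)$, and has a mean of norm $O(1)$. By the matrix Bernstein inequality (Tropp, 2012), with probability tending to one,
$$\|\hat V-\mathbb E\hat V\|\le C(M\log n/n)^{1/2}. \tag{S.4}$$

The diagonal entries of $\Sigma_i^{-1}$ contribute exactly $V$ to $\mathbb E\hat V$. The other entries contribute a matrix with entries $O(N/M)$, and this matrix is negative semidefinite. To see this, let $G_*$ be the conditional covariance of $Z$ given the other $N-2$ observations, and let $t(x)=G_*(x,x)+\sigma^2(x)$. At $X_{i1}=x$ and $X_{i2}=y$,
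$$(\Sigma_i^{-1})_{12}=-\frac{G_*(x,y)}{t(x)t(y)-G_*(x,y)^2}=-\sum_{j\ge0}\frac{G_*(x,y)^{2j+1}}{\{t(x)t(y)\}^{j+1}}.$$
Every term of the sum is a positive semidefinite kernel, by Schur's product theorem.

**Lemma S5.** *Let $N\le N_-$, with $G\equiv0$ allowed. Uniformly over $[m]_q\le C$, the data can be simulated, with total variation error $o(1)$, from an observation of $m$ in white noise with information $(1+n^{-c})\mathcal I_N$.*

*Proof.* Take $M=\lceil n^{3/5}\rceil$. Replacing $m$ by its projection on $\mathcal S$ costs $O(nNM^{-2q})=o(1)$ in Kullback–Leibler divergence in both experiments. Given the design, both are then Gaussian linear models, with information matrices $nN\hat V$ and $nN(1+n^{-c})V$. By (S.4) and $\mathbb E\hat V\preceq V$, the second dominates the first with probability tending to one. Add Gaussian noise to its sufficient statistic, and generate the data from the result. ∎

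**Lemma S6.** *Let $N\le N_+$. Put $\zeta=0$ if $N\le N_-$, and $\zeta=\bar Z$ otherwise. From the data one can construct an observation of $m+\zeta+\Delta$ in white noise with deterministic information $\mathcal J$, with the following properties.*

- *The noise is independent of $\zeta$, and $\|\mathcal J-\mathcal I_N\|_\infty$ is polynomially small.*
- *The random function $\Delta$ satisfies $\|\Delta\|_\infty\le n^{-c}h^q$ with probability tending to one, uniformly over $\mathcal H$.*

*Proof.* Suppose first that $N\le N_-$. Take $M=\lceil n^{1/20}/h\rceil\le n^{2/5}$, and fit generalized least squares on $\mathcal S$. Let $E=V^{-1/2}\hat VV^{-1/2}-\mathrm{Id}$.

With probability tending to one, the rows of $E$ have Euclidean norm $O(NM^{-1/2})$, by (S.4). Also $\mathrm{Id}+E\succeq cN^{-1}\mathrm{Id}$, because $\|\Sigma_i\|\le CN$. For $s\in\{1/2,1\}$, the matrix $(\mathrm{Id}+E)^{-s}-\mathrm{Id}$ is $E$ times a matrix of norm $O(N)$. Its rows therefore have norm $O(N^2M^{-1/2})$.

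It follows that $\hat V^{-1}$ has $\ell_\infty$ operator norm $O(N^2)$. As $m$ is within $O(M^{-q})$ of $\mathcal S$, the conditional bias of the fit is $O(N^{5/2}M^{-q})$.

The noise in the coefficients can be written as $(nN)^{-1/2}V^{-1/2}(\mathrm{Id}+E)^{-1/2}\chi$, with $\chi$ standard normal and independent of the design. Deleting the factor $(\mathrm{Id}+E)^{-1/2}$ changes the fit by $O_P(N^2\{\log n/(nN)\}^{1/2})=O_P(N^2h^{q+1/2})$. Both errors are polynomially smaller than $h^q$, and together they form $\Delta$.

The remaining noise has the law of the $\mathcal I_N$-weighted projection on $\mathcal S$ of white noise with information $\mathcal I_N$. Adding the complementary part of an independent copy of that white noise completes the construction.

Now let $N>N_-$. Reserve $\lceil N^{1/2}\rceil$ points of each curve, and let $H_i$ be their regressogram on $\lceil N^{1/4}\rceil$ bins. With probability tending to one, $\max_i\|H_i-m-Z_i\|_\infty\le n^{-c_1}$ for some $c_1\in(0,1/20)$. For the other $N'$ points of each curve,
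$$Y_{ij}-(H_i-\bar H)(X_{ij})=(m+\bar Z+r_i)(X_{ij})+\sigma(X_{ij})e_{ij}.$$
Here $\sum_ir_i\equiv0$ and $\max_i\|r_i\|_\infty\le2n^{-c_1}$. The $r_i$ are independent of these design points and errors.

Apply the first construction to these values, viewed as $nN'$ curves with one point each and $G=0$. Take $M=\lceil n^{c_1}/h\rceil$. The resulting information is $\mathcal J=(N'/N)f_X/\sigma^2$, and (S.3) applies. Two further terms go into $\Delta$.

First, given the $r_i$, each sum $\sum_{i,j}(b_lr_i/\sigma^2)(X_{ij})$ has mean zero. By Bernstein's inequality, the $r_i$ change the fit by
$$O_P\big(n^{-c_1}\{M\log n/(nN)\}^{1/2}\big)=O_P(n^{-c_1/2}h^q).$$
Second, $\bar Z$ is within $O_P(n^{-1/2}M^{-\varsigma})$ of $\mathcal S$, and $n^{-1/2}\le Ch^q\log n$ because $N\le N_+$. ∎

### S3 Proof of Theorem 1

By passing to subsequences, we may assume that one of $N\le N_-$, $N_-<N\le N_+$ and $N>N_+$ holds for all $n$. In the first case $\lambda=0$. In the third, $\lambda=\infty$ and $w_n=o(n^{-1/2})$. Until Step 6 we assume $N\le N_+$.

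**Step 1: blocks.** Divide $[0,1]$ into $\lceil h^{-1/2}\rceil$ equal cells. The oscillation of $a_N$ over adjacent cells is polynomially small. On each cell, rescale the argument by a constant $h_*=ha_N^{1/q}(1+O(\epsilon))$ and the values by $L'h_*^q$, where $L'=L(1+O(\epsilon))$.

By (2.2), white noise with information $\mathcal I_N$ then has level $\tau(1+O(\epsilon))$. We can choose $h_*$ to make this level at most $\tau(1-\epsilon)$, or at least $\tau$, on the cell and its neighbours. The same holds after a polynomially small change of the information. For bounded $t$, the half-width $a_N(w_n+s_nt)$ becomes $1+\theta(\log\Lambda+t+o(1))$.

Fill each cell with an even number of adjacent blocks of rescaled length $\ell$. Leave margins of length between $\ell^2$ and $2\ell^2$ at both ends. Let $x_b$ be the centre of block $b$. Since $R/\Lambda=\ell h$, every continuous $F$ satisfies
$$\frac R\Lambda\sum_bF(x_b)\to\int Fa^{-1/q}. \tag{S.5}$$
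For the process $\zeta$ in use, put $z_b=\zeta(x_b)/\{s_na_N(x_b)\}$.

**Step 2: the estimator.** Start from Lemma S6. Take $L'=L/(1-\epsilon)$ and rescaled noise level at most $\tau(1-\epsilon)$. For each cell, add independent noise to raise the level to $\tau(1-u^{-3})$ on the cell and its neighbours. The added noise has level at least $\tau u^{-2}$.

On the inner part $I$ of each block, use Lemma S3. Within $Ah_*$ of 0 or 1, use piecewise polynomial fits on bins of length $hu^{-1/2}$. Everywhere else use $\tilde f$.

We regard this as an estimator of $m+\zeta$. Over distances $O(\ell h)$, the oscillation of $\zeta$ is polynomially smaller than $h^q$, so we absorb it in $\Delta$. By equivariance, the constant $\zeta(x_b)$ then does not affect the error.

Near 0 and 1 the error is $o_P(h^q)$. The region where $\tilde f$ is used has rescaled length $O(u^{-2}/h)$ and consists of $O(1/(\ell h))$ intervals. By (S.1) and (S.2), the rescaled error there is at most $1-\frac12\theta\log u+o(\theta)$ with probability tending to one. Since $\Lambda\ge c$, these two regions can be ignored.

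To remove $\Delta$ on the blocks, condition on everything except the added noise and the randomization in Lemma S3. The blocks are then independent. With probability tending to one, $\Delta$ has Cameron–Martin norm at most $u^{-3}$ on every block, relative to the added noise. By the Cameron–Martin formula, each conditional failure probability is then at most $e^{1/u}$ times its value for $\Delta=0$, plus $e^{-u^3}$. Given $\zeta$, those values are independent across blocks, and Lemma S3 bounds their means.

**Step 3: attainment.** Let $\lambda<\infty$ and fix $\delta>0$. Outside an event of probability $o(1)$, we have $\max_b|z_b|\le\log u$, and the band covers $m$ provided that on every block
$$S^\pm\le1+\theta\{\log\Lambda+\omega(x_b)\mp z_b-\delta\}.$$
By Step 2, uniformly over $\mathcal H$, the coverage is at least
$$\mathbb E\exp\Big\{-(1+o(1))\Lambda^{-1}\sum_be^{\delta-\omega(x_b)}(p_b^+e^{z_b}+p_b^-e^{-z_b})\Big\}-o(1).$$
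The numbers $p_b^\pm$ depend on $m$ but not on $\zeta$. Average this expression over $\zeta$ and $-\zeta$, and use convexity of the exponential. The bracket may then be replaced by $(p_b^++p_b^-)\cosh z_b$, which is at most $(1+o(1))R\cosh z_b$. Now (S.5) and $\delta\downarrow0$ show that the limit in part 1 is attained.

The same argument with $z_b=0$ and large constant $\omega$ shows, for every $\lambda$, that
$$|\hat m-m-\zeta|\le a_Nw_n+O_P(s_n)\quad\text{uniformly over }\mathcal H. \tag{S.6}$$
If $\lambda=\infty$, then $s_n=o(n^{-1/2})$ and $\sqrt n\,\zeta$ has the law of $Z$. For $\min\omega>0$, the variable $\|Z/(a\omega)\|_\infty$ has no atom at one. So the limit in part 2 is attained. For $\min\omega<0$ that limit is zero.

**Step 4: a prior.** Take $L'=L(1-3\epsilon)$ and rescaled noise level at least $\tau$. On each block draw an independent copy $f_b+v_b$ of the signal in Lemma S4. With probability tending to one, all the variables $\gamma_j$ in all blocks are at most $2u$ in absolute value. We glue these signals into one function $F$.

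Fix $f_0\in\mathcal N$. Define a deterministic $F_0$ on $[0,1]$ through its $k$-th derivative. On successive blocks, this derivative equals $f_0^{(k)}-f_0^{(k)}(0)$ and its reflection, alternately, in rescaled units. On the margins it is zero. Integrate $k$ times with zero initial values. Within a cell, $F_0$ has rescaled seminorm at most one, since folding is 1-Lipschitz. On each block it equals $f_0$ up to a reflection, a sign and a known polynomial of degree at most $k$. These operations do not change the local problem, so we suppress them.

Let $\chi$ be a smooth cutoff with values in $[0,1]$ and $j$-th derivative $O(\ell_1^{-j})$. Let it equal one on $I$ and vanish within $\ell_1/2$ of the ends of the block. Put $\varphi_b=f_b+v_b-f_0$, and let $F=F_0+\chi\varphi_b$ on block $b$. By interpolation on unit intervals, the derivatives of $\varphi_b$ up to order $k$ are $O(u^3)$. We bound the increments of $F^{(k)}$ in three cases.

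- Let $x,y$ lie in the same block. By Leibniz's rule, $F^{(k)}(x)-F^{(k)}(y)$ is a convex combination of the increments of $f_0^{(k)}$ and $(f_b+v_b)^{(k)}$, plus $O(u^3\ell_1^{-\nu}|x-y|^\nu)$.
- For other pairs in one cell, either both perturbations vanish or $|x-y|\ge\ell_1/2$. The same error bound applies.
- For pairs in different cells, either both derivatives vanish or the distance is at least $c\ell^2$, while $|F^{(k)}|\le C\ell^\nu$.

As $u^3\ell_1^{-\nu}=u^{-3}$, we obtain $[F]_q\le L'(1+2\epsilon)\le L(1-\epsilon)$ in the original units. Also $\|F\|_\infty=o(1)$.

If $N\le N_-$, put $\zeta=0$. Otherwise let $\zeta$ be the first $J$ terms of the Karhunen–Loève expansion of $\bar Z$, for a fixed $J$. Then $\sqrt n\,\zeta$ has the law of the corresponding truncation $Z^{(J)}$ of $Z$. Our prior is
$$m=F-\zeta,\qquad F\text{ independent of }\zeta.$$
By (A3), $m\in\mathcal H$ with probability tending to one.

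If $N>N_-$, reveal all the $Z_i-\zeta$, which are jointly independent of $\zeta$. What remains is an ordinary regression with mean $F$ and $nN$ observations. In both cases, Lemma S5 lets us replace the data by an observation of $F$ in white noise. In the second case we apply it with $(nN,1,0)$ in place of $(n,N,G)$ and use (S.3).

This observation can in turn be simulated from the local data $dY_b=(f_b+v_b)dx+\tau dW_b$. One multiplies $dY_b-f_0\,dx$ by $\chi\le1$, adds $F_0\,dx$, and adds independent noise. We therefore give the statistician all the $Y_b$.

Given these data, an estimator fixes a decision $d_b$ on each block. The signals $f_b+v_b$ are conditionally independent, and $\zeta$ is independent of them and of the data. The error is $\hat m-F+\zeta$.

Write $\rho_b=\rho(Y_b)$ and $\beta_b=\beta(Y_b)$. There are at most $1/p$ blocks, so $\sum_b\beta_b=o_P(1)$. The weights $\rho_b/\Lambda$ are independent, are bounded by $C/u$, and have mean $(1+o(1))R/\Lambda$. By (S.5) and Chebyshev's inequality, the measure with these weights at the points $x_b$ converges weakly, in probability, to $a^{-1/q}dx$.

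**Step 5: optimality.** Let $\lambda<\infty$ and fix $\delta>0$. Outside an event of probability $o(1)$, coverage requires that no $d_b+\theta z_b$ fail at level $t=\log\Lambda+\omega(x_b)+\delta$. By Lemma S4(a) and $1-x\le e^{-x}$, the conditional coverage given the data is at most
$$\mathbb E_\zeta\exp\Big\{-\sum_b\frac{\rho_b}\Lambda e^{-\omega(x_b)-\delta}\cosh(z_b-c_b)\Big\}+o_P(1).$$
Here the $c_b$ depend on the data but not on $\zeta$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). So the expectation is a log-concave function of the vector $(c_b)$. It is also even, and is therefore largest at zero. At zero it converges in probability to the limit in part 1, with $Z^{(J)}$ for $Z$ and $\omega+\delta$ for $\omega$. Let $\delta\downarrow0$ and $J\to\infty$. Since $Z^{(J)}\to Z$ uniformly almost surely, part 1 follows.

Now let $\lambda=\infty$. Fix $\delta>0$ and points $y_1,\dots,y_r\in(0,1)$. Choose disjoint intervals around them on which $\omega$ oscillates by at most $\delta$, and on which $Z^{(J)}/a$ does so too with probability at least $1-\delta$.

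Outside an event of probability $o(1)$, coverage requires no failure at the levels $t_b=\log\Lambda+\lambda_n(\omega(x_b)+\delta)$. Apply Lemma S4(b) with $t_0=\log\Lambda-T$, for a fixed $T$. Let $\bar c_i$ be a $\rho_b$-weighted median of the numbers $c_b/\lambda_n$ over the $i$-th interval.

Suppose that the oscillation bounds hold and that, for some $i$,
$$\big|\sqrt n\,\zeta(y_i)/a(y_i)-\bar c_i\big|>\omega(y_i)+5\delta.$$
Then blocks carrying at least half the weight of that interval satisfy $|z_b-c_b|>t_b-t_0$. The conditional coverage is then at most $\exp(-ce^T)+o_P(1)$, with $c$ independent of $T$.

By Anderson's (1955) inequality, a centred Gaussian vector is at least as likely to lie in a symmetric box as in any translate of it. Letting $T\to\infty$, we bound the upper limit of the minimax coverage by
$$\mathbb P\big(|Z^{(J)}(y_i)|/a(y_i)\le\omega(y_i)+5\delta\text{ for all }i\big)+\delta.$$
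Let $\delta\downarrow0$, then $J\to\infty$, and then let the $y_i$ become dense. This proves part 2 for $N\le N_+$.

**Step 6: the case $N>N_+$.** For attainment, keep only $\lfloor N_+\rfloor$ points per curve. Then (S.6) gives $\|\hat m-m-\bar Z\|_\infty=o_P(n^{-1/2})$. For optimality, use the prior $m=-\zeta$, with $\zeta$ as in Step 4. The data are then independent of $\zeta$. Anderson's inequality and $J\to\infty$ finish the proof. ∎

### S4 Proofs of the corollaries

By (2.2),
$$Lh^q=L^{1/(2q+1)}\Big\{\frac{u^2}{\|g\|_2^2\,nN}\Big\}^{q/(2q+1)}.$$
If $N=n^{1/(2q)+o(1)}$, then $u^2\sim q^{-1}\log n$. Hence
$$\sqrt n\,w_n\sim(N^\sharp/N)^{q/(2q+1)},\qquad\lambda_n\sim(N/N^\flat)^{q/(2q+1)}.$$
Since $h^q$ and $s_n$ decrease in $N$, these relations determine the limits for all sequences $N$.

Take $\omega$ constant in Theorem 1, and note that $\mathbb E\exp(-e^{-t}\Theta)=\mathbb P(\Gamma+\log\Theta\le t)$ for positive $\Theta$ independent of $\Gamma$. The limiting distribution functions are continuous and strictly increasing at the relevant quantiles. This proves Corollary 1 and part 1 of Corollary 2.

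Sufficiency in part 2 of Corollary 2 follows from (S.6) and Step 6. For necessity, suppose that such an estimator exists. Then for every $x>0$,
$$\liminf_n\mathcal C_n(xn^{-1/2})\ge\mathbb P(\|Z\|_\infty<x)>0.$$
If $N=O(N^\sharp)$ along a subsequence, then $\sqrt n\,w_n\ge c$ there. For small $x$ we get $xn^{-1/2}\le a_Nw_n/2$. Along a further subsequence, Theorem 1 with negative constants $\omega$ gives $\mathcal C_n(a_Nw_n/2)\to0$. This is a contradiction. ∎

### S5 Proof of Theorem 2

Consider words of length $r$ in the letters $+$ and $-$. Call two words adjacent if they differ by swapping two neighbouring unequal letters. On words with $j$ plus signs, the adjacency matrix is the action of the path adjacency matrix on antisymmetric $j$-tensors. Its eigenvalues are therefore the sums of $j$ distinct numbers among $2\cos(\pi i/(r+1))$, $1\le i\le r$. This is the free-fermion solution of Lieb, Schultz and Mattis (1961). The spectral radius
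$$\mu_r=\sum_{i\le r/2}2\cos\frac{\pi i}{r+1}\sim\frac{2r}\pi$$
increases with $r$. For even $r$ it is attained on the balanced words.

**Lower bound.** Fix an even $r$, and let $\psi$ be the unit Perron vector on balanced words. Identify a word with the path that starts at zero and has the corresponding slopes $\pm1$, on steps of length $b=1+u^{-3}$. Give the path $f$ prior probability $\psi_f^2$. Distinct paths are at sup-distance at least $2b$, so an error of at most one identifies the path.

Adjacent paths $f,f'$ are at $\mathcal L^2$-distance $2\tau ub^{3/2}$. The two-point Gaussian formula gives
$$\int\min(\psi_f^2\,d\mathbb P_f,\ \psi_{f'}^2\,d\mathbb P_{f'})\sim2\psi_f\psi_{f'}\,p.$$
Up to a factor $1+o(1)$, this integral comes from data whose projection on the span of the paths is within $u^{-1/2}$ of $(f+f')/2$. Different adjacent pairs have different midpoints, so these regions are eventually disjoint. Summing over pairs, the Bayes probability of misidentifying the path is at least $(1-o(1))\mu_rp$.

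Concatenate $(1-o(1))\ell/r$ independent paths inside $I$. The resulting functions are bounded and 1-Lipschitz. Hence $\liminf\Lambda\ge\mu_r/r$.

**A supersolution.** Fix $r\ge3$ and $\mu>\mu_r$. Let $\mathcal L$ be the compact set of 1-Lipschitz functions on $[0,r]$ that vanish at zero. Write $g_x=g(\cdot-x)$.

Call $x\in[1,r-1]$ a *peak* of $f$ if $f(x+t)=f(x)-|t|$ for $|t|\le1$, and a *trough* if it is a peak of $-f$. Both are *corners*. The flip $f^x$ is $f-2g_x$ at a peak and $f+2g_x$ at a trough. Define
$$\mathcal T\psi(f)=\sum_{x\text{ corner of }f}\psi(f^x).$$
Corners are at least one apart, and limits of corners are corners. So $\mathcal T$ preserves bounded, nonnegative, upper semicontinuous functions.

Assign a word to $f$ as follows. Reading from left to right, write $\lfloor s\rfloor$ copies of the sign for each maximal interval of length $s$ on which the slope is $+1$ or $-1$ throughout. The word has at most $r$ letters. A flip swaps the two letters adjacent to the corner. This remains true when a moved unit segment merges with a neighbouring interval, because $\lfloor s+1\rfloor=\lfloor s\rfloor+1$. Different corners give different swaps. Counting walks, we get $\mathcal T^j1\le2^r\mu_r^j$. Fix $j$ with $\mathcal T^j1<\mu^j$.

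Put $\psi_j=\mu^j$. We construct continuous $\psi_{j-1},\dots,\psi_0$ with $\psi_i>\mathcal T^i1$ and $\mathcal T\psi_i<\psi_{i+1}$. Given $\psi_{i+1}$, take continuous functions decreasing strictly to $\mathcal T^i1$. Their images under $\mathcal T$ are upper semicontinuous and decrease to $\mathcal T^{i+1}1<\psi_{i+1}$. By compactness, one of the images lies below $\psi_{i+1}$, which gives $\psi_i$.

The function $\psi=\sum_{i<j}\mu^{-i}\psi_i$ is continuous and positive, and
$$\mathcal T\psi\le\mu(\psi-\psi_0+1)\le\mu\psi.$$
By Tietze's theorem, extend $\log\psi$ to a bounded continuous function $\Psi$ on the space of bounded functions modulo constants.

**Upper bound.** Let $\check f$ be the regressogram on $\lceil\sqrt u\rceil$ equal bins of $[0,r]$. For $x\in[1,r-1]$, define
$$\hat f(x)=\tilde f(x)+\theta\,c(x),\qquad c(x)=\Psi(\check f+g_x)-\Psi(\check f-g_x).$$
We claim that its two failure probabilities sum to at most $(\mu+o(1))p$, uniformly over 1-Lipschitz $f$. By compactness, it suffices to treat a sequence $f$ that converges, modulo constants, to some $f_\infty\in\mathcal L$.

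The gap between the bias at $x$ and its extreme value is
$$D(x)=\tfrac13-\{f(x)-K*f(x)\}=\int_{-1}^1\frac{(1-|t|)^2}2\{1+\mathrm{sgn}(t)f'(x+t)\}\,dt\ \ge0.$$
It is continuous in $(f,x)$ and vanishes exactly at peaks. For $0<y-x\le1/2$, integrating over $(x,y)$ gives
$$D(x)+D(y)\ge(y-x)/4.$$
A downward failure at $x$ means that
$$-\xi(x)>u+\{D(x)/\theta+c(x)\}/u.$$
By (S.2), outside an event of negligible probability this forces $\xi(x)=-u+o(1)$ and $D(x)\le2\theta\log^2u$. The points satisfying the last inequality form a deterministic set. It lies within $o(1)$ of the peaks of $f_\infty$, and its part near each peak has diameter $o(1/u)$.

Decompose the noise into its component along $g_x$ and a remainder independent of $\xi(x)$. When $\xi(x)=-u+o(1)$, the first part equals $-g_x+o(1)$. The bin averages of the remainder have standard deviation $O(u^{-3/4})$, so they exceed $u^{-1/2}$ with probability $O(e^{-c\sqrt u})$. By the grid argument used for (B3), outside an event of negligible probability,
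$$\check f=f_\infty-g_x+o(1)$$
modulo constants, at every point $x$ of downward failure.

Near a peak $x_0$, this gives $c(x)=\log\{\psi(f_\infty)/\psi(f_\infty^{x_0})\}+o(1)$. By (S.2) with $b=o(1/u)$, the probability of failure near $x_0$ is at most
$$(1+o(1))\,p\,\psi(f_\infty^{x_0})/\psi(f_\infty).$$
The same bound holds for upward failures near troughs. Summing over corners and using $\mathcal T\psi\le\mu\psi$ proves the claim.

Cover $I$ by at most $\ell/(r-2)+1$ translates of $[1,r-1]$, and use this estimator on each. The union bound gives $\limsup\Lambda\le\mu/(r-2)$. Let $\mu\downarrow\mu_r$, and then let $r\to\infty$ in both bounds. This yields $\Lambda\to2/\pi$. ∎
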